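# Technical Report: A Short Proof of a Corrected Privacy Guarantee for the Matrix Dirichlet Mechanism

Claude

*Autonomous unpublished manuscript*

Abstract— **The Matrix Dirichlet Mechanism privatizes a stochastic matrix by replacing each row with a Dirichlet sample. Its published privacy analysis solves a constrained optimization problem over gamma functions. We give a short proof that avoids this problem. If two adjacent inputs differ in one row, then their outputs can be generated from the same random variables with two of them exchanged, and the normalizing constants cancel. This removes the ratio of beta functions from the published $\epsilon$. The published theorem is false as printed, chiefly because its adjacency relation lets all rows change at once. We recover its exact constants when one row changes and the adjacency parameter is no larger than the change each row admits. We also prove guarantees for every adjacency parameter, both when one row changes and when all rows do. Three counterexamples show that our restrictions on the printed statement cannot be dropped.**

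## I. Introduction

The transition matrix of a Markov chain can record how a person travels, shops, or uses energy, so releasing it calls for privacy protection. Differential privacy [1] supplies such protection through randomization. For stochastic matrices, Fallin et al. [2] proposed the Matrix Dirichlet Mechanism, which applies the Dirichlet mechanism of Gohari et al. [3], [4] to each row. Their main result, [2, Theorem 1], gives explicit privacy parameters $(\epsilon,\delta)$.

The proof in [2] follows [3], [4]. It maximizes a ratio of Dirichlet normalizing constants over all adjacent inputs, using a Karush-Kuhn-Tucker (KKT) analysis and a comparison of vertices. It then combines the rows by parallel composition. The maximization contributes a ratio of beta functions to $\epsilon$, and such a ratio also appears in the recent guarantee for data-driven Markov chains [5, Theorem 1]. Other analyses of Dirichlet sampling bound Rényi divergences [6]–[8] and give guarantees of a different form.

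In this paper, we avoid the normalizing constants altogether. We generate the output from gamma variables and set aside the part that does not depend on which of two adjacent inputs was used. What remains is a pair $(Y,Z)$ for one input and $(Z,Y)$ for the other. The ratio of their densities is a power of $y/z$.

The ingredients are known. The gamma representation of the Dirichlet distribution is classical [9], and the use of an exceptional set of probability $\delta$ is as in [10]. Setting aside input-independent randomness to reach a symmetric pair is an idea from the analysis of shuffling [11], [12]; see also the dominating pairs of [13]. We have not found this reduction applied to the Dirichlet mechanism.

We do not prove [2, Theorem 1] word for word, because that statement is false. Its adjacency relation allows every row to change, whereas its parallel composition step needs a single changed row. (The dependence of parallel composition on adjacency is studied in [14].) Its formulas can also fail when the adjacency parameter is very large or when rows protect different numbers of entries. Our contributions are:

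- When one row changes, we prove privacy with the beta term of [2] deleted and with the largest row-wise $\delta$ (Theorem 1, Corollary 1).
- We deduce the printed $(\epsilon,\delta)$ when one row changes and the adjacency parameter is no larger than the change each row admits (Corollary 1).
- When all rows may change, we prove privacy with the row-wise values of $\epsilon$ added and those of $\delta$ compounded (Theorem 2).
- We give a counterexample for each of the three defects (Examples 1–3).

Section II fixes the setting, and Section III contains the privacy proofs. Section IV gives the counterexamples, Section V compares constants, and Section VI concludes.

Notation: We write $[n]=\{1,\dots,n\}$. Row $i$ of a matrix $P$ is $P_i$. The matrix $E_{i\ell}$ has a one in position $(i,\ell)$ and zeros elsewhere. We use $\mathrm{beta}(u,v)=\int_0^1x^{u-1}(1-x)^{v-1}dx$.

## II. Background and Problem Statements

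This section recalls the setting of [2] and the guarantee stated there.

### A. Unit Simplex and Stochastic Matrices

Let $\Delta_n$ be the set of probability vectors in $\mathbb{R}^n$, and let $\Delta_n^\circ$ consist of those with positive entries. Fix $\eta,\bar\eta>0$ and, for each $i\in[n]$, a set $W_i\subseteq[n-1]$ with $|W_i|\ge2$.

**Definition 1** (Admissible Matrices). An $n\times n$ matrix $P$ is admissible if each row $P_i$ lies in the bordered simplex

$$D_i=\Big\{p\in\Delta_n^\circ \;\Big|\; \sum_{\ell\in W_i}p_\ell\le1-\bar\eta,\ \ p_\ell\ge\eta\text{ for all }\ell\in W_i\Big\}.\qquad\Diamond$$

We assume that admissible matrices exist. Equivalently, the numbers

$$d_i=2\,(1-\bar\eta-|W_i|\eta)$$

are non-negative. The number $d_i$ is the largest 1-norm change that row $i$ can undergo within $D_i$ by altering two entries indexed by $W_i$.

### B. Matrix Dirichlet Mechanism

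Fix $k>0$. For $p\in\Delta_n^\circ$, the distribution $\mathrm{Dir}(kp)$ on $\Delta_n$ has density proportional to $\prod_\ell x_\ell^{kp_\ell-1}$.

**Definition 2** (Matrix Dirichlet Mechanism [2]). On input $P$, the output $\mathcal M(P)$ has independent rows, and row $i$ has distribution $\mathrm{Dir}(kP_i)$. $\Diamond$

For $a>0$, the distribution $\mathrm{Gamma}(a)$ has density proportional to $y^{a-1}e^{-y}$ on $(0,\infty)$. We let $\mathrm{Gamma}(0)$ be the point mass at zero. We use two textbook facts [9, Chapters IX and XI]:

- **(G1)** The sum of independent $\mathrm{Gamma}(a)$ and $\mathrm{Gamma}(a')$ variables is $\mathrm{Gamma}(a+a')$.
- **(G2)** If $G_\ell\sim\mathrm{Gamma}(kp_\ell)$ are independent, then $(G_1,\dots,G_n)/\sum_\ell G_\ell\sim\mathrm{Dir}(kp)$.

### C. Differential Privacy

**Definition 3** (Adjacency). Fix $b\in(0,1]$. Admissible matrices $P$ and $Q$ are *all-row adjacent* if, for each $i$, the rows $P_i$ and $Q_i$ agree outside two indices of $W_i$ and satisfy $\|P_i-Q_i\|_1\le b$. They are *one-row adjacent* if they also differ in at most one row. $\Diamond$

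**Definition 4** (Differential Privacy). The mechanism is $(\epsilon,\delta)$-differentially private for an adjacency relation if, for all adjacent $P,Q$ and all measurable $A$,

$$\mathbb P[\mathcal M(P)\in A]\le e^\epsilon\,\mathbb P[\mathcal M(Q)\in A]+\delta.\qquad\Diamond\tag{1}$$

For each $i$, fix $\gamma_i\in(0,1/|W_i|]$ and let $\Omega_i=\{x\in\Delta_n\mid x_\ell\ge\gamma_i\text{ for all }\ell\in W_i\}$. Define

$$R_i=\frac{1-(|W_i|-1)\gamma_i}{\gamma_i}\ge1,\qquad \epsilon_i=\frac{kb}{2}\log R_i,\qquad \delta_i=\sup_{p\in D_i}\mathbb P_{X\sim\mathrm{Dir}(kp)}[X\notin\Omega_i].$$

With $\theta=1-\bar\eta-\eta$, the constants printed in [2, Theorem 1] are

$$\epsilon^*=\beta+\max_i\epsilon_i,\qquad \beta=\log\frac{\mathrm{beta}(k\eta,k\theta)}{\mathrm{beta}\big(k(\eta+\frac b2),k(\theta-\frac b2)\big)},\qquad \delta^*=\min_i\delta_i.$$

That theorem asserts $(\epsilon^*,\delta^*)$-differential privacy for all-row adjacency, under the further assumptions

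$$\eta+\bar\eta<\tfrac12,\qquad k\ge\max\{1/\eta,\,1/\theta\}.\tag{2}$$

The proof in [2] ends with $\max_i\delta_i$ rather than $\delta^*$. We treat both values, and our proofs do not use (2).

### D. Problem Statements

**Problem 1.** *For one-row adjacency, prove privacy without optimizing over inputs, and give conditions under which $(\epsilon^*,\delta^*)$ is valid.*

**Problem 2.** *Give a valid guarantee for all-row adjacency.*

**Problem 3.** *Show that the restrictions placed on the printed statement cannot be dropped.*

## III. Differential Privacy by Exchanging Two Gamma Variables

Sections III-A and III-B solve Problem 1, and Section III-C solves Problem 2.

### A. Computing $\delta$

The only exceptional event we need is that a ratio of two gamma variables is large.

**Lemma 1.** Let $j\in[n]$ and $0\le t\le d_j/2$. If $Y\sim\mathrm{Gamma}(k(\eta+t))$ and $Z\sim\mathrm{Gamma}(k\eta)$ are independent, then $\mathbb P[Y>R_jZ]\le\delta_j$.

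*Proof.* Take distinct $u,v\in W_j$. Let $p$ equal $\eta+t$ at $u$ and $\eta$ on the rest of $W_j$. Spread the remaining mass, which is at least $\bar\eta$, evenly outside $W_j$. Then $p\in D_j$. For $X\sim\mathrm{Dir}(kp)$, fact (G2) shows that $X_u/X_v$ is distributed as $Y/Z$. If $X\in\Omega_j$, then $X_u\le1-(|W_j|-1)\gamma_j$ and $X_v\ge\gamma_j$, so $X_u/X_v\le R_j$. Hence $\mathbb P[Y>R_jZ]\le\mathbb P[X\notin\Omega_j]\le\delta_j$. □

### B. Computing $\epsilon$

The next theorem is our main result.

**Theorem 1.** Let $P$ and $Q$ be one-row adjacent and agree outside row $i$. Then (1) holds with $(\epsilon,\delta)=(\epsilon_j,\delta_j)$ for every $j$ such that $\|P_i-Q_i\|_1\le d_j$. The index $j=i$ always qualifies.

*Proof.* Write $P-Q=t(E_{i\ell}-E_{im})$ with distinct $\ell,m\in W_i$ and $0\le t\le b/2$. Since $P_{i\ell}\ge\eta+t$, we have $|W_i|\eta+t\le1-\bar\eta$, so $j=i$ qualifies. Since $Q_{i\ell},P_{im}\ge\eta$, there is a matrix $C$ with non-negative entries such that

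$$P=C+(\eta+t)E_{i\ell}+\eta E_{im},\qquad Q=C+\eta E_{i\ell}+(\eta+t)E_{im}.\tag{3}$$

Take $Y,Z$ as in Lemma 1 and, independently, a matrix $N$ with independent entries $N_{rs}\sim\mathrm{Gamma}(kC_{rs})$. Let $F(y,z)\in[0,1]$ be the probability that $N+yE_{i\ell}+zE_{im}$ lies in $A$ after each row is divided by its sum. By (3), (G1), and (G2),

$$\mathbb P[\mathcal M(P)\in A]=\mathrm E[F(Y,Z)],\qquad \mathbb P[\mathcal M(Q)\in A]=\mathrm E[F(Z,Y)].$$

At a point $(y,z)$, the densities of $(Y,Z)$ and $(Z,Y)$ are

$$c\,y^{kt}(yz)^{k\eta-1}e^{-y-z}\qquad\text{and}\qquad c\,z^{kt}(yz)^{k\eta-1}e^{-y-z},$$

with the same constant $c$. Where $y\le R_jz$, their ratio $(y/z)^{kt}$ is at most $R_j^{kb/2}=e^{\epsilon_j}$. Integrating over this region and its complement gives

$$\mathrm E[F(Y,Z)]\le e^{\epsilon_j}\,\mathrm E[F(Z,Y)]+\mathbb P[Y>R_jZ].$$

By Lemma 1, the last term is at most $\delta_j$. □

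Beta functions enter only when we compare this bound with the printed one.

**Corollary 1.** For one-row adjacency, the following hold.

1. The mechanism is $(\max_i\epsilon_i,\max_i\delta_i)$-differentially private.
2. If all $|W_i|$ are equal, or if $b\le\min_id_i$, then $\max_i\delta_i$ can be replaced by $\delta^*$.
3. If $b\le2(1-\bar\eta-2\eta)$, then $\beta\ge0$, so $\max_i\epsilon_i$ can be replaced by $\epsilon^*$ in parts 1 and 2.

In particular, if $b\le\min_id_i$, then the mechanism is $(\epsilon^*,\delta^*)$-differentially private for one-row adjacency.

*Proof.* For part 1, take $j=i$ in Theorem 1. Under either condition of part 2, every $j$ qualifies, and we choose one that minimizes $\delta_j$. For part 3, the function

$$s\mapsto\mathrm{beta}\big(k(\eta+s),k(\theta-s)\big)=\int_0^1\Big(\frac{x}{1-x}\Big)^{ks}x^{k\eta-1}(1-x)^{k\theta-1}dx$$

is convex on $[0,\theta-\eta]$, because its integrand is convex in $s$. Its values at the two endpoints agree by the symmetry of beta. Its value at $b/2\in[0,\theta-\eta]$ is therefore at most its value at $0$, which means $\beta\ge0$. The last claim follows because $d_i\le2(1-\bar\eta-2\eta)$. □

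This solves Problem 1. The condition in part 3 excludes no adjacency relation. Adjacent rows are never farther apart than $2(1-\bar\eta-2\eta)$, so a larger $b$ can be lowered to this value without changing which matrices are adjacent.

**Remark 1.** Theorem 1 and [2, Theorem 1] both concern (1). As an intermediate step, [2] also bounds the log-ratio of the row densities by $\beta+\epsilon_i$ at each $x\in\Omega_i$. We do not need that bound, but for $b\le\theta-\eta$ it has a short proof too. Let $\psi=\Gamma'/\Gamma$, and keep $t,\ell,m$ as above. The log-ratio is

$$k\int_0^t\Big[\psi\big(k(Q_{im}-s)\big)-\psi\big(k(Q_{i\ell}+s)\big)+\log\frac{x_\ell}{x_m}\Big]ds.$$

Since $\psi$ is increasing, $Q_{im}\le\theta$, and $Q_{i\ell}\ge\eta$, the bracket is at most $\psi(k(\theta-s))-\psi(k(\eta+s))+\log R_i$. This function is non-negative on $[0,b/2]$, and $k$ times its integral over that interval is $\beta+\epsilon_i$.

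### C. Changes in Every Row

The same exchange handles the adjacency relation printed in [2].

**Theorem 2.** For all-row adjacency, the mechanism is $\big(\sum_i\epsilon_i,\ 1-\prod_i(1-\delta_i)\big)$-differentially private.

*Proof.* Decompose every row as in (3), with $t_i=\|P_i-Q_i\|_1/2\le\min\{b,d_i\}/2$. Repeat the proof of Theorem 1 with an independent pair $(Y_i,Z_i)$ for each row. Passing from $P$ to $Q$ exchanges every pair, so the density ratio is $\prod_i(y_i/z_i)^{kt_i}$. This is at most $\exp(\sum_i\epsilon_i)$ when $y_i\le R_iz_i$ for all $i$. By Lemma 1 and independence, the pairs $(Y_i,Z_i)$ satisfy all these inequalities with probability at least $\prod_i(1-\delta_i)$. □

## IV. Counterexamples to the Printed Statement

This section solves Problem 3 and is not used in the proofs above. Each example satisfies all the assumptions of [2, Theorem 1], including (2).

The first two examples take $W_i=\{1,2\}$ and $\gamma_i=1/4$ in every row, so all $\delta_i$ equal $\delta^*$. For $X\sim\mathrm{Dir}(kp)$, facts (G1) and (G2) show that $(X_1,X_2,1-X_1-X_2)$ is Dirichlet with parameter $k(p_1,p_2,1-p_1-p_2)$. For fixed $k$, the probability $\mathbb P[X\in\Omega_i]$ is thus a positive continuous function of $(p_1,p_2,1-p_1-p_2)\in\Delta_3^\circ$ that does not depend on $n$. It is bounded away from zero on compact sets.

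**Example 1** (All rows change). Let $\eta=\bar\eta=1/5$, $k=5$, and $b=2/5$, so that $b\le\min_id_i=4/5$. Then $\epsilon^*$ and $\delta^*<1$ do not depend on $n\ge3$. Let each row of $P$ begin with $(2/5,1/5)$ and each row of $Q$ with $(1/5,2/5)$, and spread the remaining mass evenly. These matrices are all-row adjacent.

In an output $X$, the ratio $X_{i1}/(X_{i1}+X_{i2})$ has density $2x$ under $P$ and $2(1-x)$ under $Q$. The event $X_{i1}>X_{i2}$ therefore has probability $3/4$ and $1/4$, respectively. Let $A$ be the event that it occurs in more than half of the rows. Hoeffding's inequality gives

$$\mathbb P[\mathcal M(P)\in A]\ge1-e^{-n/8},\qquad\mathbb P[\mathcal M(Q)\in A]\le e^{-n/8}.$$

Hence (1) requires $e^\epsilon\ge(1-\delta)e^{n/8}-1$, which fails for $(\epsilon^*,\delta^*)$ when $n$ is large. For fixed $\delta<1$, any valid $\epsilon$ must here grow at least linearly in $n$. $\Diamond$

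**Example 2** (The parameter $b$ is too large). Let $n=3$, $k=4$, $b=1$, $\eta=1/4$, and $\bar\eta=1/4-s$ with $0<s\le1/8$. All entries of admissible matrices are at least $1/8$, so $\delta^*$ is bounded away from $1$ uniformly in $s$. However,

$$\beta=\log\frac{\mathrm{beta}(1,2+4s)}{\mathrm{beta}(3,4s)}\to-\infty\qquad\text{as }s\to0.$$

For small $s$ we have $e^{\epsilon^*}+\delta^*<1$. Then (1) fails for either adjacency relation when $A$ is the whole output space. The condition in part 3 of Corollary 1 therefore cannot be dropped. $\Diamond$

**Example 3** (The sets $W_i$ have different sizes). Let $n=5$, $\eta=1/5$, $\bar\eta=1/10$, $b=1$, and $k\ge5$. Take $W_1=\{1,2\}$ and $\gamma_1=1/4$. For $j\ge2$, take $W_j=\{1,2,3,4\}$ and $\gamma_j=1/6$. Then $b=2(1-\bar\eta-2\eta)$, $\beta=0$, and every $R_i$ equals $3$, so $e^{\epsilon^*}=3^{k/2}$.

Coordinate $\ell$ of $\mathrm{Dir}(kp)$ has mean $p_\ell$ and variance at most $1/(4(k+1))$. Chebyshev's inequality and a union bound give $\delta^*\le\delta_2\le900/(k+1)$.

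Let $P$ be admissible with $P_1=(\frac7{10},\frac15,\frac1{30},\frac1{30},\frac1{30})$, and obtain $Q$ by exchanging $P_{11}$ and $P_{12}$. These matrices are one-row adjacent. Let $A=\{X\mid X_{11}>\frac{13}4X_{12}\}$. Under $P$, the ratio $X_{11}/X_{12}$ tends to $7/2$ in probability as $k\to\infty$, so $\mathbb P[\mathcal M(P)\in A]\to1$. The ratio of the output densities is $(X_{11}/X_{12})^{k/2}$, so $\mathbb P[\mathcal M(Q)\in A]\le(4/13)^{k/2}$. Thus

$$e^{\epsilon^*}\,\mathbb P[\mathcal M(Q)\in A]+\delta^*\le\Big(\frac{12}{13}\Big)^{k/2}+\frac{900}{k+1}\to0,$$

and (1) fails for large $k$. The hypothesis of part 2 of Corollary 1 therefore cannot be dropped. $\Diamond$

## V. Numerical Comparison

The traffic example in [2, Section V] uses $\eta=0.1$, $\bar\eta=0.051$, $b=0.025$, and $\gamma_i=0.001$. For these values, admissibility forces $|W_i|\le9$, so $d_i\ge0.098>b$ and every part of Corollary 1 applies. Since $R_i\le999$, we have $\max_i\epsilon_i<0.0864\,k$.

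| $k$ | $\epsilon$ reported in [2] | Upper bound on $\max_i\epsilon_i$ |
|---|---|---|
| 9.87 | 1.16 | 0.86 |
| 98.7 | 11.12 | 8.53 |

For one-row adjacency, deleting the beta term lowers $\epsilon$ by about a quarter at these parameters. The mechanism and $\delta$ are unchanged.

## VI. Conclusion

We proved differential privacy of the Matrix Dirichlet Mechanism by exchanging two gamma variables. The proof needs no KKT analysis, estimate of normalizing constants, or composition theorem. For one-row adjacency with $b\le\min_id_i$, it gives the constants of [2] and shows that their beta term can be deleted. For all-row adjacency, those constants can fail, and Theorem 2 supplies valid ones. A natural next step is to apply the exchange to the data-driven models of [5].

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Theory of Cryptography Conference*, 2006, pp. 265–284.

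[2] B. Fallin, C. Hawkins, B. Chen, P. Gohari, A. Benvenuti, U. Topcu, and M. Hale, "Technical report: Differential privacy for stochastic matrices using the Matrix Dirichlet Mechanism," 2023.

[3] P. Gohari, B. Wu, M. Hale, and U. Topcu, "The Dirichlet mechanism for differential privacy on the unit simplex," *arXiv:1910.00043*, 2019.

[4] P. Gohari, B. Wu, C. Hawkins, M. Hale, and U. Topcu, "Differential privacy on the unit simplex via the Dirichlet mechanism," *IEEE Transactions on Information Forensics and Security*, vol. 16, pp. 2326–2340, 2021.

[5] A. Benvenuti, B. Fallin, C. Hawkins, B. Bialy, M. Dennis, W. Dixon, and M. Hale, "Differentially private data-driven Markov chain modeling," *arXiv:2602.22443*, 2026.

[6] J. Geumlek, S. Song, and K. Chaudhuri, "Rényi differential privacy mechanisms for posterior sampling," *arXiv:1710.00892*, 2017.

[7] D. Ponnoprat, "Dirichlet mechanism for differentially private KL divergence minimization," *Transactions on Machine Learning Research*, 2023.

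[8] R. Zhou and F. Liu, "On inherent privacy of posterior sampling: A unified Rényi-divergence framework," *arXiv:2610.19573*, 2026.

[9] L. Devroye, *Non-Uniform Random Variate Generation*. Springer, 1986.

[10] A. Machanavajjhala, D. Kifer, J. Abowd, J. Gehrke, and L. Vilhuber, "Privacy: Theory meets practice on the map," in *IEEE International Conference on Data Engineering*, 2008, pp. 277–286.

[11] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," in *CRYPTO*, 2019.

[12] V. Feldman, A. McMillan, and K. Talwar, "Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling," in *IEEE Symposium on Foundations of Computer Science*, 2021.

[13] Y. Zhu, J. Dong, and Y.-X. Wang, "Optimal accounting of differential privacy via characteristic function," *arXiv:2106.08567*, 2021.

[14] P. Guerra-Balboa, À. Miranda-Pascual, J. Parra-Arnau, and T. Strufe, "Composition in differential privacy for general granularity notions (long version)," *arXiv:2308.14649*, 2023.
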